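# Epistemic Planning with Covert Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded attention makes epistemic planning decidable when learning costs attention and it is common knowledge what each agent attends to. We drop the second assumption. Plan existence then becomes undecidable already for two agents who may each ask one fixed yes/no question, once, at a privately chosen time, and who receive no other information. For actions whose questions may depend on the event, we classify the problem under every assignment of covert attention budgets. With modal preconditions, it is decidable exactly when at most one agent has a positive covert budget. With propositional preconditions, it is decidable for goals involving a group's common knowledge exactly when some member has covert budget at most one.

## 1 Introduction

Epistemic planning asks how to act so that agents end up with specified knowledge, including knowledge about each other. In Dynamic Epistemic Logic (DEL), the existence of a plan is undecidable [2, 8]. Standard ways to regain decidability are to allow only one agent, only public actions, or only propositional actions [9].

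Belardinelli and Rendsvig [6] proposed to limit the agents instead. Their agents learn by asking questions, and pay for them from a finite stock of attention. For *No Free Lunch* (NFL) actions, in which every non-trivial question has a price, they prove plan existence decidable for any number of agents and arbitrary preconditions.

Their model makes it common knowledge which questions are asked, and they leave the removal of this assumption to future work. The assumption is a strong one: an agent who receives a report can usually read it or ignore it without anyone else finding out. We call such attention *covert*. Does bounded attention still make planning decidable when it is covert?

It does not, even for the smallest budgets. Let two agents each have one unit of attention and one fixed yes/no question. At every step, each privately decides whether to ask. There are no announcements and no changes of fact. We show that the agents' higher-order knowledge can run an arbitrary Turing machine, so that plan existence is undecidable for one fixed initial state and one fixed action (Theorem 1).

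We then determine how much covert attention can be allowed (Theorem 2). An agent's *covert budget* is zero if her attention is finite and her questions are public. Otherwise it is her initial attention, which may be infinite. The answer is governed by the second largest covert budget $\beta$:

| Preconditions | Goals | $\beta=0$ | $\beta=1$ | $\beta\ge2$ |
|---|---|---|---|---|
| propositional | without common knowledge | elementary | elementary | decidable, not elementary |
| propositional | with common knowledge | elementary | elementary | undecidable |
| modal depth $1$ or more allowed | either | elementary | undecidable | undecidable |

The first column extends the decidability theorem of [6]. The second row has a sharper form: goals about the common knowledge of a group are decidable as soon as *one* member has covert budget at most one, even if all others have infinite attention. Unlike Theorem 1, the lower bounds in the table use actions that give background information and tie questions to events.

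Sec. 2 defines covert attention. Sec. 3 emulates machines with one or two units of attention per agent. Sec. 4 turns to planning and proves the two theorems, and Sec. 5 concludes.

Earlier undecidability proofs for epistemic planning [1, 2, 8, 17] place no bound on how often an agent observes. Among them, [17] simulates cellular automata, as we do in Sec. 3.1, and [1] treats preconditions of modal depth one without postconditions. The logics of [4, 5, 10] allow uncertainty about attention, but there attention is not consumed. The observation that uncertain timing creates long chains of indistinguishability goes back to Halpern and Moses [16].

Decidability in the first row of the table follows from known results on propositional actions [3, 21], and we build on the automata method of [3]. Without attention bounds, reasoning about knowledge under synchronous perfect recall is non-elementary [11], and is undecidable with common knowledge and "until" [18]. Our threshold between one and two units resembles the contrast between unary and general automatic structures [7].

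Two technical proofs are given in the Proof Appendix.

## 2 Covert Attention in States and Actions

The language and the states are those of [6], extended with common knowledge and infinite attention.

### 2.1 Language

Fix a finite set $I$ of at least two agents. Let $N\in\mathbb N$ be an attention bound and $\Phi$ a countable set of proposition atoms. The language $\mathcal L^C$ is given by
$$\varphi::=\top\mid p\mid(\alpha_i=n)\mid(\alpha_i<n)\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid C_G\varphi,$$
where $p\in\Phi$, $i\in I$, $n\le N$, and $G\subseteq I$ is a *group*, meaning that $|G|\ge2$. The fragment without $C_G$ is $\mathcal L$. We write $\hat K_i$ for $\neg K_i\neg$. Modal depth counts nested $K_i$, and is $\infty$ if some $C_G$ occurs. Formulas of depth $0$ are *propositional*. They may contain attention atoms.

### 2.2 Attention States

**Definition 1.** An *attention state* is a tuple $s=(W,R,V,A,w_0)$. Here $(W,R,V)$ is a finite Kripke model with equivalence relations $R_i$, and $w_0\in W$ is the actual world. Each $A_i:W\to\{0,\dots,N\}\cup\{\infty\}$ is constant on $R_i$-classes.

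The atoms $(\alpha_i=n)$ and $(\alpha_i<n)$ compare $A_i(w)$ with $n$. The operator $K_i$ quantifies over $R_i$, and $C_G$ over the transitive closure of $\bigcup_{i\in G}R_i$. Bisimulations must preserve every $A_i$. Bisimilar states satisfy the same formulas.

### 2.3 Covert Attention Actions

In [6], an action assigns one question to each agent. We let the question vary with the event.

**Definition 2.** A *covert attention action model* is a tuple $\mathcal A=(E,pre,ask,c)$. The set $E$ of events is finite and non-empty. Each event $e$ has a precondition $pre(e)\in\mathcal L^C$ and a question $ask_i(e)\in\mathcal L^C$ for each agent $i$. The costs $c_i(\varphi)\in\mathbb N$ satisfy $c_i(\varphi)=0$ iff $\varphi=\top$. An *action* is a pair $X=(\mathcal A,e_0)$, where $e_0\in E$ is the actual event.

**Definition 3.** Let $\varphi=ask_i(e)$. The *observation* of $i$ when $e$ occurs at $w$ is
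$$obs_i(w,e)=\begin{cases}\varepsilon&\text{if }\varphi=\top\text{ or }A_i(w)=0,\\ (\varphi,?)&\text{otherwise, if }A_i(w)<c_i(\varphi),\\ (\varphi,\text{yes})&\text{otherwise, if }pre(e)\vDash\varphi,\\ (\varphi,\text{no})&\text{otherwise.}\end{cases}$$
The updated model has the worlds $(w,e)$ with $w\vDash pre(e)$. Such a world inherits the valuation of $w$ and has attention $\max\{0,A_i(w)-c_i(ask_i(e))\}$. The relations are given by
$$(w,e)\,R_i\,(v,f)\quad\text{iff}\quad wR_iv\ \text{ and }\ obs_i(w,e)=obs_i(v,f).$$
The action is *applicable* if $w_0\vDash pre(e_0)$, and $(w_0,e_0)$ is then the actual world of $s^X$. For a sequence $\sigma$ of successively applicable actions, $s^\sigma$ is the resulting state.

Equal observations leave equal attention, so $s^X$ is an attention state. Observations depend on the world only through attention, so updates preserve bisimilarity. Every observation other than $\varepsilon$ costs attention, which is the No Free Lunch principle.

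The entailments $pre(e)\vDash\varphi$ can be decided in elementary time. To do so, write the laws of the attention atoms as one formula, prefix it with $C_I$, and use the decision procedure for S5 with common knowledge [15].

Call $i$ *overt* in an action if $ask_i$ is constant. Actions in which everyone is overt are the NFL actions of [6], with their update read as "same answer". We omit their additional relation of unavoidable indistinguishability. Together with "same answer", it generates either "same answer" or the total relation, and the latter is obtained by asking a costly tautology.

The following actions model private choice and nothing more.

**Definition 4.** An action is *voluntary* if it arises from a source $(F,pre)$ with $\bigvee_{f\in F}pre(f)$ valid, and finite *menus* $\mathcal Q_i\ni\top$, by setting
$$E=F\times\textstyle\prod_{i\in I}\mathcal Q_i,\qquad pre(f,\bar\varphi)=pre(f),\qquad ask_i(f,\bar\varphi)=\varphi_i.$$

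A voluntary action gives no background information. Each agent may decline to ask, and her choice says nothing about the world or the choices of others.

### 2.4 Covert Budgets

**Definition 5.** Given a state $s$ and a finite set $\Sigma$ of actions, the *covert budget* of $i$ is $0$ if $A_i$ is everywhere finite and $i$ is overt in every action of $\Sigma$. Otherwise it is $\max_w A_i(w)$.

For $\sigma\in\Sigma^n$, the worlds of $s^\sigma$ are *histories* $h=(w,e_1,\dots,e_n)$. The *view* of $i$ in $h$ consists of the $R_i$-class of $w$ and her $n$ observations. By Definition 3, two histories are $R_i$-related iff $i$ has the same view in both.

Let $log_i(h)$ be the view with all occurrences of $\varepsilon$ deleted. Let $date_i(h)$ be the last step at which $i$ observed something other than $\varepsilon$, or $0$ if there is no such step.

**Lemma 1.** Let $i$ have covert budget at most $1$. Then her logs contain at most $N$ observations. Two histories of $s^\sigma$ are $R_i$-related iff they agree on $log_i$ and $date_i$. If the budget is $0$, agreement on $log_i$ suffices.

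*Proof.* Her attention is finite and each logged observation reduces it, which gives the bound. The view determines the log and the date. Conversely, if her attention is at most $1$, she makes at most one observation, and the date locates it. If her attention is $0$, she makes none.

If she is overt, the steps at which her question differs from $\top$ depend only on $\sigma$. At such a step she observes $\varepsilon$ only if her attention is exhausted, and it then stays exhausted. So her $k$-th logged observation was made at the $k$-th such step, and the log determines the view. ∎

## 3 Emulation Results

This section builds computations from the attention of two agents $a$ and $b$. Throughout, $i$ is one of them and $j$ is the other. Unless stated otherwise, further agents have no attention and ask $\top$. Every question other than $\top$ costs $1$.

### 3.1 One Voluntary Question Each

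Let $U$ be a deterministic Turing machine that runs forever on an initially blank tape with cells $1,2,\dots$, and never writes the blank $\square$. Let $\Gamma$ be its set of cell contents, which are tape symbols and state–symbol pairs.

Write $C_m(t)$ for the content of cell $t$ at time $m$, where $C_0$ is entirely blank and $C_1$ is the initial configuration. Put $C_m(0)=\#\notin\Gamma$. Then $C_m(t)=\square$ for $t>m$, and there is a local rule $\nu$ with
$$C_{m+1}(t)=\nu\big(C_m(t-1),C_m(t),C_m(t+1)\big)\qquad(m\ge0,\ t\ge1).$$
The triple $(\#,\square,\square)$ occurs only at time $0$, and $\nu$ maps it to $C_1(1)$.

**Proposition 1.** There are a state $s_U$, in which $a$ and $b$ have attention $1$, and a voluntary action $X_U$ with menus $\{\top,\varphi_a\}$ and $\{\top,\varphi_b\}$, such that $X_U$ can be applied any number of times. From a non-empty word $v\in\Gamma^*$ one can compute $g_v\in\mathcal L$ that holds after $n$ applications iff $n\ge1$ and $v$ occurs in $C_{n-1}(1)\cdots C_{n-1}(n)$.

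Tape cell $t$ will be represented by the information state "I asked at time $t$ and heard yes". An agent who hears yes at a later time $r$ still considers it possible that the other asked at time $t$. Her answer restricts which facts are compatible with that possibility, and this restriction stores $C_{r-1}(t)$.

*Proof.* **The state.** A *colour* is a pair $\kappa\in\Gamma\times\{0,1\}$. For $1\le t<r$, let
$$col(r,t)=(C_{r-1}(t),z),\qquad\text{where }z=1\text{ iff }r=t+1.$$
The worlds of $s_U$ are the actual world $o$ and a world $p_{i,\kappa}$ for each $i$ and $\kappa$. The name of each world is also an atom, true at that world only. Both relations are total.

**The questions.** Put
$$Y_i=K_i\neg o,\qquad {\downarrow}_i^\kappa\psi=\hat K_i(p_{i,\kappa}\wedge\psi),\qquad {\uparrow}_i^\kappa\psi=\hat K_i(p_{j,\kappa}\wedge Y_j\wedge\psi).$$
A star in a colour denotes the disjunction over all values of that coordinate. Let $[P]$ be $\top$ if $P$ is true and $\neg\top$ otherwise. For $\gamma\in\Gamma$, define
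$$\begin{aligned}
top_i&=\neg{\uparrow}_i^{(*,*)}\top,\\
val_i^\gamma&={\uparrow}_i^{(\gamma,*)}top_j\ \vee\ (top_i\wedge[\gamma=\square]),\\
right_i^\gamma&={\uparrow}_i^{(*,1)}val_j^\gamma\ \vee\ (top_i\wedge[\gamma=\square]),\\
left_i^\gamma&={\downarrow}_i^{(*,1)}val_j^\gamma,\qquad\qquad left_i^{\#}=\neg{\downarrow}_i^{(*,*)}\top,\\
new_i^{(\gamma,z)}&=(top_i\leftrightarrow[z=1])\wedge\bigvee_{\nu(\gamma_1,\gamma_2,\gamma_3)=\gamma}\big(left_i^{\gamma_1}\wedge val_i^{\gamma_2}\wedge right_i^{\gamma_3}\big).
\end{aligned}$$
Each of these formulas is constant on $R_i$-classes. The question of $i$ is
$$\varphi_i=\bigvee_\kappa p_{j,\kappa}\ \vee\ \bigvee_\kappa\big(p_{i,\kappa}\wedge Y_j\wedge new_j^\kappa\big).$$

**The action.** The source has four events, with preconditions $\pm\varphi_a\wedge\pm\varphi_b$. An agent who asks and can pay therefore hears the truth value of her question. In the actual event, the precondition is $\neg\varphi_a\wedge\neg\varphi_b$ and nobody asks. Both questions are false wherever $o$ holds, so $X_U$ is always applicable.

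**The updated models.** Let $M_n$ be the model after $n$ steps. Histories that differ only in questions asked without attention have the same views and are bisimilar, so we identify them. The worlds of $M_n$ are then all triples $(w,x_a,x_b)$, where $w$ is an initial world and $x_i\in\{1,\dots,n,\infty\}$ is the step at which $i$ asked. If $x_i=r$ is finite, her answer is the truth value of $\varphi_i$ at the world's ancestor in $M_{r-1}$. This ancestor is obtained by replacing all times $\ge r$ by $\infty$.

The $R_i$-classes are the set with $x_i=\infty$ and, for each $r\le n$, a yes-class $\mathsf Y_i(r)$ and a no-class. Three facts follow directly from the definition of $\varphi_i$.

1. The yes-classes are exactly the classes without an $o$-world. So $Y_i$ holds exactly on them.
2. Every $p_{j,\kappa}$-world with $x_i=r$ lies in $\mathsf Y_i(r)$.
3. A $p_{i,\kappa}$-world with $x_i=r$ and $x_j=t$ lies in $\mathsf Y_i(r)$ iff $t<r$ and $new_j^\kappa$ holds on $\mathsf Y_j(t)$ in $M_{r-1}$.

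For the third fact, note that the ancestor falsifies $Y_j$ if $t\ge r$, and lies in $\mathsf Y_j(t)$ by the second fact if $t<r$.

**The invariant.** We prove by induction on $r$ that, in every $M_n$ with $n\ge r$,
$$\text{a }p_{i,\kappa}\text{-world with }x_i=r,\ x_j=t\text{ lies in }\mathsf Y_i(r)\iff t<r\text{ and }\kappa=col(r,t).\tag{1}$$
For $r=1$, both sides are false by fact 3. Suppose (1) holds for all $r\le n$, and evaluate formulas on $\mathsf Y_i(t)$ in $M_n$. For $\psi$ constant on $R_j$-classes, facts 1 and 2 together with (1) give:

- ${\downarrow}_i^\kappa\psi$ holds iff some $t'<t$ has $col(t,t')=\kappa$ and $\psi$ true on $\mathsf Y_j(t')$;
- ${\uparrow}_i^\kappa\psi$ holds iff some $r$ with $t<r\le n$ has $col(r,t)=\kappa$ and $\psi$ true on $\mathsf Y_j(r)$.

Hence $top_i$ holds iff $t=n$. If $t<n$, the formula $val_i^\gamma$ reads the first coordinate of $col(n,t)$, which is $C_{n-1}(t)$. If $t=n$, it reads $\square=C_{n-1}(n)$. So $val_i^\gamma$ holds iff $C_{n-1}(t)=\gamma$.

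Colours with second coordinate $1$ link exactly the consecutive times. So $left_i^\gamma$ holds iff $C_{n-1}(t-1)=\gamma$, and $right_i^\gamma$ holds iff $C_{n-1}(t+1)=\gamma$. This includes the boundary cases $t=1$ and $t=n$. Therefore $new_i^\kappa$ holds iff $\kappa=col(n+1,t)$. This is true for both agents, so fact 3 gives (1) for $r=n+1$.

**The goal.** Put $word_i^\gamma=val_i^\gamma$ and, for non-empty $v$,
$$word_i^{\gamma v}=val_i^\gamma\wedge{\uparrow}_i^{(*,1)}word_j^v.$$
Then $word_a^v$ holds on $\mathsf Y_a(t)$ iff $v$ occurs at position $t$ of $C_{n-1}(1)\cdots C_{n-1}(n)$. By fact 2, the $R_b$-class of the actual world $(o,\infty,\infty)$ meets every $\mathsf Y_a(t)$. So $g_v=\hat K_b(Y_a\wedge word_a^v)$ is as required. ∎

### 3.2 One Unit Each, with Modal Depth One

From now on, actions need not be voluntary. Say that an agent *attends* in an event if she asks the costly tautology $\top\wedge\top$. Otherwise she asks $\top$. Her view then consists of her initial class and the steps at which she attended.

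A *queue automaton* has a finite set $Q$ of states and a finite alphabet $\Gamma$. A transition $(q,!\gamma,q')$ appends $\gamma$ to the queue. A transition $(q,?\gamma,q')$ removes $\gamma$ from the front, and is enabled only if $\gamma$ is there. It is undecidable whether state $q_f$ with an empty queue is reachable from state $q_0$ with an empty queue [12]. We may assume that $q_f\ne q_0$ and that no transition enters $q_0$.

**Proposition 2.** From a queue automaton one can compute a state in which $a$ and $b$ have attention $1$, one action per transition, and a goal, with preconditions and goal of modal depth at most $1$. A sequence of actions is applicable and reaches the goal iff its transitions form a run from $q_0$ to $q_f$ that starts and ends with an empty queue.

*Proof.* The initial worlds are the actual world $o$, two worlds $p_a,p_b$, and the elements of $Q$ and $\Gamma$. Again each names its own atom, and both relations are total. Write $(w,x_a,x_b)$ for a history in which $i$ attended at step $x_i$, with $\infty$ for never. Then $R_i$ is equality of $x_i$. Define
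$$busy=\hat K_b(p_a\wedge\alpha_a=0),\qquad first_i=\hat K_ip_i\wedge K_i\neg p_j,$$
$$at_q=\hat K_b(q\wedge\alpha_a=0)\quad(q\ne q_0),\qquad at_{q_0}=\neg\textstyle\bigvee_{q\ne q_0}at_q.$$

The action for a transition from $q$ to $q'$ has the following events.

- In the actual event nobody attends. Its precondition is $(o\to at_q)\wedge\neg(\bigvee Q\wedge\alpha_a=0)$. For $?\gamma$, it has the further conjuncts $o\to busy$ and
$$\textstyle\bigwedge_i\neg\big(first_i\wedge(\hat K_i\gamma\vee\bigvee\Gamma)\big).\tag{2}$$
- In an event with precondition $q'\wedge\alpha_a=1$, only $a$ attends.
- For $!\gamma$, there is an event with precondition $\gamma\wedge\alpha_a=1$ in which both attend.
- For $!\gamma$ and each $i$, there is an event with precondition $\alpha_i=1\wedge(p_i\vee(p_j\wedge\alpha_j=0))$ in which only $i$ attends.

We claim that the model after $n$ applicable actions is described by a control state $q$, a set $T\subseteq\{1,\dots,n\}$ and a partial map $\lambda:T\to\Gamma$. Its worlds are:

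- $(w,\infty,\infty)$ for every initial world $w$;
- $(q,n,\infty)$, if $n\ge1$;
- $(\lambda(t),t,t)$ whenever $\lambda(t)$ is defined;
- $(p_a,t,t')$ and $(p_b,t',t)$ for all $t\in T$ and $t'\in T\cup\{\infty\}$ with $t<t'$.

This holds initially, with $q=q_0$ and $T=\emptyset$. In any such model, the actual world satisfies $at_q$ for the control state only, and satisfies $busy$ iff $T\neq\emptyset$. The formula $first_i$ holds iff $T\ne\emptyset$ and $x_i=\min T$.

Consequently, an action is applicable iff it starts from the control state and, in the case of a read, $T\ne\emptyset$. It replaces the control world, if any, by $(q',n+1,\infty)$. A write $!\gamma$ adds $n+1$ to $T$, with $\lambda(n+1)=\gamma$.

For a read $?\gamma$, let $t=\min T$. If $\lambda(t)=\gamma$, then (2) deletes all worlds with $x_a=t$ or $x_b=t$, which removes $t$ from $T$. Otherwise (2) deletes only the letter world at $t$, if there is one. Then $\lambda(t)$ is undefined, and no later action can remove $t$ from $T$. This proves the claim.

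Until such a failed read occurs, $\lambda$ lists the contents of the queue in order. After one, $busy$ holds forever. So the goal $at_{q_f}\wedge\neg busy$ is as required. ∎

### 3.3 Two Units Each, with Propositional Preconditions

With two units of attention, an agent remembers two positions in the plan. We first show that propositional actions can relate the positions of $a$ to those of $b$.

Let $\Delta$ be a finite alphabet and $u\in\Delta^*$. A *pair* is $\bar x=(x_1,x_2)$ with $1\le x_1<x_2\le|u|$. A *constraint* $\theta(\bar x,\bar y)$ on two pairs is a positive Boolean combination of the following conditions, where $z,z'\in\{0,x_1,x_2,y_1,y_2\}$ and $D\subseteq\Delta$:

- $z=z'$;
- $z\neq0$ and $u_z\in D$;
- $z<z'$ and all letters strictly between $z$ and $z'$ lie in $D$.

With $D=\emptyset$, the last condition says $z'=z+1$. A world is *spent* if it satisfies $spent=(\alpha_a=0\wedge\alpha_b=0)$.

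**Lemma 2.** Let $K$ be a finite Kripke model with equivalence relations for $a$ and $b$. Let each world $w$ carry a constraint $\theta_w$, where $\theta_{w_0}$ says $\bar x=\bar y=(1,2)$. One can compute a state in which $a$ and $b$ have attention $2$, and action models $\mathcal A_\delta$ ($\delta\in\Delta$) with propositional preconditions, such that the model $M_u$ obtained by updating along any $u\in\Delta^*$ has these properties.

1. Its spent worlds map onto the triples $(w,\bar x,\bar y)$ with $\theta_w(\bar x,\bar y)$ true in $u$, and have the valuation of $w$ on the atoms of $K$. Two spent worlds are $R_a$-related iff their triples have $R_a$-related worlds and the same $\bar x$. The same holds for $b$ and $\bar y$.
2. Exactly one choice of actual events makes the sequence applicable. The actual world is then spent iff $|u|\ge2$, and in that case its triple is $(w_0,(1,2),(1,2))$.
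3. At a spent world, exactly one event of each $\mathcal A_\delta$ is enabled, and nobody attends in it.

The proof is in the Proof Appendix. It uses the remaining attention to record how many of the four positions a history has passed.

A *two-counter machine* has rules $(q,op,q')$. The operation $op$ increments a counter, decrements a positive counter, or checks that a counter is zero. Each configuration enables at most one rule, and none if its state is $q_h\neq q_0$. It is undecidable whether the run from $(q_0,0,0)$ reaches $q_h$ [19].

**Proposition 3.** Let $G$ be a group. From a two-counter machine one can compute a state, finitely many actions with propositional preconditions, and a goal whose only modality is $C_G$, such that the goal is reachable iff the machine halts. The members of $G$ have attention $2$, and all other agents have attention $0$.

*Proof.* Choose $a,b\in G$. Give any other member of $G$ the same relation, attention and questions as $a$, so that $C_G$ coincides with $C_{\{a,b\}}$.

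Let the pair $\bar x$ encode the counter values $(x_1-1,\ x_2-x_1-1)$. Each operation is then a constraint $\theta_{op}(\bar x,\bar y)$:

- changing the first counter is $\bar y=(x_1\pm1,x_2\pm1)$, with equal signs;
- changing the second counter is $\bar y=(x_1,x_2\pm1)$;
- the zero checks are $\bar y=\bar x$ together with $x_1=1$, or with $x_2=x_1+1$.

Since $\bar y$ must be a pair, a zero counter cannot be decremented.

The model $K$ has the world $w_0$ and, for each rule $\rho=(q,op,q')$, worlds $(\rho,a)$ and $(\rho,b)$. Their constraints are $\theta_{op}(\bar x,\bar y)$ and $\theta_{op}(\bar y,\bar x)$, respectively. At $(\rho,i)$, assign $q$ to agent $i$ and $q'$ to agent $j$. At $w_0$, assign $q_0$ to both. Two worlds are $R_i$-related iff they assign the same state to $i$. The atom $halt$ holds at $(\rho,i)$ iff $q'=q_h$.

Take the action models of Lemma 2 with all choices of actual event. Add the public announcement of $spent$, which has one event, in which nobody attends. The goal is
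$$C_G\,spent\ \wedge\ \neg C_G\neg halt.$$
By property 3, nothing changes after the announcement. So the spent part of any reachable model is the spent part of some $M_u$.

Each spent world gives each agent a configuration, consisting of her assigned state and her pair. Spent worlds are $R_i$-related iff they give $i$ the same configuration. At a spent world, either both configurations are initial or one is the successor of the other. By determinism, either both lead to $q_h$ or neither does.

If the goal holds, a path of spent worlds connects the actual world to a $halt$-world. Hence the initial configuration leads to $q_h$.

Conversely, suppose the machine halts by rules $\rho_1,\rho_2,\dots$. Choose $u$ long enough to encode all its counter values, and then announce $spent$. Worlds over $(\rho_1,a),(\rho_2,b),(\rho_3,a),\dots$ form a path from the actual world to a $halt$-world. ∎

Without common knowledge, the same lemma gives a non-elementary lower bound. Let $tow(0)=1$ and $tow(k+1)=2^{tow(k)}$. An instance of *tower tiling* consists of $k$ in unary, a finite set of tiles with horizontal and vertical compatibility relations, and two distinguished tiles. It asks for a tiled rectangle with $tow(k)$ columns that has the distinguished tiles in its first and last positions. By the standard encoding of space-bounded computations as tilings [14], this problem is not elementary.

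**Proposition 4.** From a tower tiling instance one can compute, in elementary time, a state in which $a$ and $b$ have attention $2$, finitely many actions with propositional preconditions, and a goal in $\mathcal L$ that is reachable iff a tiling exists.

The proof, in the Proof Appendix, expresses Stockmeyer's nested counters [20] using two positions at a time.

## 4 Epistemic Planning with Covert Attention

**Definition 6.** A *planning task* $(s_0,\Sigma,\varphi_g)$ consists of an attention state, a finite set of actions and a goal. A *solution* is an applicable $\sigma\in\Sigma^*$ with $s_0^\sigma\vDash\varphi_g$. The bound $N$ is part of the task, and numbers are written in binary.

**Definition 7.** Let $B\in(\mathbb N\cup\{\infty\})^I$, let $d\in\mathbb N\cup\{\infty\}$, and let $\mathcal G$ be a set of groups. Then $\mathsf{PlanEx}(B,d,\mathcal G)$ is the problem of deciding whether a task has a solution, for tasks in which

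- each agent $i$ has covert budget at most $B_i$,
- all preconditions have modal depth at most $d$, and
- the goal contains $C_G$ only for $G\in\mathcal G$.

A problem is *elementary* if it is solvable in time bounded by a tower of exponentials of fixed height.

**Theorem 1.** There are a fixed state $s$, in which two agents have one unit of attention each and any others have none, and a fixed voluntary action $X$, offering each of the two a single question, such that it is undecidable for $\varphi_g\in\mathcal L$ whether $(s,\{X\},\varphi_g)$ has a solution.

*Proof.* Let $U$ enumerate the halting set and display each element $k$ in turn as the word $[1^k]$, using the brackets for nothing else. Then $[1^k]$ occurs on its tape at some time iff $k$ is in the halting set. By Proposition 1, this holds iff $(s_U,\{X_U\},g_{[1^k]})$ has a solution. ∎

We now prove two upper bounds. The first combines the idea behind single-agent decidability [8] with bounded overt attention. The exceptional agent may have infinite attention.

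**Proposition 5.** If $B_i=0$ for all agents but one, then $\mathsf{PlanEx}(B,d,\mathcal G)$ is elementary, for all $d$ and $\mathcal G$.

*Proof.* Let $a$ be the exception. The *label* $L(h)$ of a history consists of its initial world, the current attention of all agents, and $log_i(h)$ for all $i\ne a$. By Lemma 1, labels range over a set of elementary size that does not depend on the plan. Write $L[h]$ for the set of labels in the $R_a$-class of $h$. The *summary* of a reachable state with actual history $h_0$ is
$$\big(L(h_0),\ L[h_0],\ \{L[h]:h\text{ a history of the state}\}\big).$$

Two reachable states with the same summary are bisimilar. To see this, relate $h$ to $h'$ iff $L(h)=L(h')$ and $L[h]=L[h']$. This relates the actual histories, and preserves valuation and attention. For Forth, let $hR_ig$.

If $i=a$, choose $g'$ in the class of $h'$ with $L(g')=L(g)$. Then $L[g']=L[h']=L[h]=L[g]$.

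If $i\ne a$, the common summary provides an $R_a$-class of the second state with label set $L[g]$. Choose $g'$ in it with $L(g')=L(g)$. Then
$$log_i(g')=log_i(g)=log_i(h)=log_i(h'),$$
so $h'R_ig'$ by Lemma 1. Back is symmetric.

Updates preserve bisimilarity. So if two prefixes of a solution have the same summary, the actions between them can be deleted. A shortest solution is therefore no longer than the number of summaries. This number is elementary, and all plans up to that length can be checked in elementary time. ∎

The second upper bound does not bound the size of reachable states.

**Proposition 6.** If every $G\in\mathcal G$ has a member $i$ with $B_i\le1$, then $\mathsf{PlanEx}(B,0,\mathcal G)$ is decidable. If $B_i\le1$ for all agents but one, it is elementary.

*Proof.* We reduce to satisfiability of monadic second-order logic (MSO) over finite words, which is decidable [13].

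Regard a plan of length $n$ as a word with positions $0,\dots,n$, where position $0$ holds a dummy letter. A history labels position $0$ with an initial world, and each later position with an event of the action there. It is thus represented by a fixed number of sets of positions.

Since preconditions are propositional, a finite automaton can check them by tracking the initial world and the current attention. It can also compute all observations. The following relations are therefore regular, and hence definable in MSO: "$h$ is a history", "$h$ is the actual history", "$h$ satisfies the atom $p$", and "$hR_ih'$". So far this is the method of [3]. Below, quantifiers on $h,h',h''$ range over histories.

Suppose $B_i\le1$. A *code for $i$* is a tuple $P=(P_\ell)_\ell$ of sets of positions, with one set for each of the finitely many possible logs of $i$. Write
$$h\in P\quad\text{for}\quad date_i(h)\in P_{log_i(h)}.$$
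This relation is regular: an automaton records the log, and which sets contain the position of its latest entry, starting with position $0$. By Lemma 1, the sets $\{h:h\in P\}$ are exactly the unions of $R_i$-classes. So MSO can quantify over these *sets of histories*.

Translate each subformula $\psi$ of the goal to an MSO formula $\psi(h)$. Atoms and Boolean connectives are immediate, and $K_i\psi$ becomes $\forall h'(hR_ih'\to\psi(h'))$. For $C_G\psi$, choose $i\in G$ with $B_i\le1$, let $P$ range over codes for $i$, and use
$$\exists P\Big(h\in P\ \wedge\ \forall h'h''\big(h'\in P\wedge\textstyle\bigvee_{k\in G}h'R_kh''\to h''\in P\big)\ \wedge\ \forall h'\big(h'\in P\to\psi(h')\big)\Big).\tag{3}$$
Any witness for (3) includes the set of histories $G$-reachable from $h$. That set is a union of $R_i$-classes, so it has a code itself. Hence (3) is correct. A plan is a solution iff its actual history exists and satisfies the translated goal. This proves decidability.

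Now suppose $B_i\le1$ for all $i\neq a$. Call a subformula of the goal *anchored* if it has the form $K_i\psi$ with $i\ne a$, or the form $C_G\psi$. Its extension is a union of $R_i$-classes for some $i\ne a$. Introduce a code $P_\chi$ for each anchored $\chi$, and quantify all these codes in one outer existential block.

For a subformula $\psi$, replace its maximal anchored subformulas $\chi$ by new atoms, read as $h\in P_\chi$. The only modality left is $K_a$. The truth of such a formula depends only on the current valuation and on the set of valuations in the $R_a$-class. Listing the satisfying cases gives an equivalent formula $\psi^\circ$ of modal depth at most $1$ and elementary size.

For each anchored $\chi$ with immediate subformula $\psi$, require for all $h$ that $h\in P_\chi$ iff the translation of $\chi$ holds, with $\psi^\circ$ in place of $\psi$. By induction on subformulas, these requirements say exactly that every code describes the correct extension. Finally, require that the actual history exists and satisfies $\varphi_g^\circ$.

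The resulting sentence has at most five nested quantifier blocks above regular relations, whose automata have elementary size. In the standard translation to automata, each block and its Boolean operations cost a bounded number of exponentials. So satisfiability is decided in elementary time. ∎

**Theorem 2.** Let $\beta$ be the second largest entry of $B$, counted with multiplicity.

1. For $d\ge1$, $\mathsf{PlanEx}(B,d,\mathcal G)$ is decidable iff $\beta=0$.
2. $\mathsf{PlanEx}(B,0,\mathcal G)$ is decidable iff every $G\in\mathcal G$ has a member $i$ with $B_i\le1$.
3. $\mathsf{PlanEx}(B,d,\mathcal G)$ is elementary iff either $\beta=0$, or $\beta=1$ and $d=0$.

*Proof.* If $\beta=0$, Proposition 5 applies. If $\beta\ge1$, two agents may have attention $1$, and Proposition 2 gives undecidability for $d\ge1$. This proves part 1.

The positive direction of part 2 is Proposition 6. If some $G\in\mathcal G$ has $B_i\ge2$ for all its members, Proposition 3 gives undecidability.

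For part 3, the stated cases are elementary by Propositions 5 and 6. In every other case, either $d\ge1$ and $\beta\ge1$, so that part 1 applies, or $\beta\ge2$, so that Proposition 4 applies. ∎

## 5 Final Remarks

The decidability of NFL planning depends on attention being public as well as scarce. In the construction behind Theorem 1, nobody ever spends attention in the actual history. The computation takes place entirely in the agents' uncertainty about whether and when the other asked.

What a budget fails to bound is the memory of *when* attention was spent. If agents with finite attention retained only their logs, a state would be determined, up to duplicate worlds, by a pointed subset of a fixed finite set of initial worlds, attention values and logs. Planning would then be decidable. One private date for each of two agents is enough for undecidability with modal preconditions. With propositional preconditions and common knowledge goals, two dates each are needed and suffice.

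Several questions remain. We have not determined the exact complexity of the elementary cases. For voluntary actions, Theorem 1 and Proposition 5 locate the decidability boundary when modal depth is unrestricted, but we do not know the least depth that gives undecidability. Finally, our planner selects the actual events. Asking each agent to allocate attention on the basis of her own view would give a distributed synthesis problem, which we have not treated.

## Proof Appendix

### Proof of Lemma 2

Put $\theta_w$ in disjunctive normal form. Split each disjunct according to the relative order of $x_1,x_2,y_1,y_2$, allowing ties and respecting $x_1<x_2$ and $y_1<y_2$. In each case the variables occupy distinct positions $t_1<\dots<t_m$, with $m\le4$. Put $t_0=0$.

Each atomic condition is now either refuted by the order, or says only that the letters at certain $t_l$ and in certain gaps belong to given sets. Discard the refuted cases. Each remaining case is a *pattern* $\pi$, which consists of:

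- sets $L_1,\dots,L_m\subseteq\Delta$, requiring $u_{t_l}\in L_l$;
- sets $D_0,\dots,D_{m-1}\subseteq\Delta$, requiring all letters strictly between $t_l$ and $t_{l+1}$ to lie in $D_l$, together with $D_m=\Delta$ for the letters after $t_m$;
- non-empty sets $J_1,\dots,J_m\subseteq\{a,b\}$, where $a\in J_l$ iff $t_l\in\{x_1,x_2\}$, and $b\in J_l$ iff $t_l\in\{y_1,y_2\}$.

The initial state has one copy $(w,\pi)$ of $w$ for each pattern $\pi$ of $\theta_w$. Copies inherit the relations and valuation of $K$, and each has its own fresh atom $p_{w,\pi}$. For $0\le l\le m$, put
$$stage_{w,\pi,l}=p_{w,\pi}\wedge\bigwedge_{i\in\{a,b\}}\big(\alpha_i=2-|\{k\le l:i\in J_k\}|\big).$$
These formulas are mutually exclusive, because every $J_k$ is non-empty.

The model $\mathcal A_\delta$ has two kinds of event. Whenever $\delta\in D_l$, it has an event with precondition $stage_{w,\pi,l}$ in which nobody attends. Whenever $\delta\in L_l$, it has an event with precondition $stage_{w,\pi,l-1}$ in which exactly the agents of $J_l$ attend.

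By induction on $|u|$, the histories from $(w,\pi)$ that end in stage $l$ correspond to the choices $t_1<\dots<t_l\le|u|$ that meet the pattern's requirements up to $t_l$ and have all later letters in $D_l$. In such a history, $i$ attended exactly at the $t_k$ with $k\le l$ and $i\in J_k$. The history is spent iff $l=m$. Views consist of the initial class and the times of attending, so property 1 follows. Property 3 holds because $D_m=\Delta$.

For $w_0$, use the single pattern with $m=2$, $D_0=D_1=\emptyset$, $L_1=L_2=\Delta$ and $J_1=J_2=\{a,b\}$, and make its copy the actual world. Exactly one event is enabled along its history at each step. This gives property 2. ∎

### Proof of Proposition 4

**A logic of pairs.** Consider formulas $\psi::=\top\mid\neg\psi\mid\psi\wedge\psi\mid\langle\theta\rangle\psi$, where $\theta$ is a constraint. They are evaluated at pairs of a word $u$. The formula $\langle\theta\rangle\psi$ holds at $\bar x$ iff $\psi$ holds at some $\bar y$ with $\theta(\bar x,\bar y)$.

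Given $\psi$, let $K$ have total relations, the world $w_0$, and worlds $p_{\theta,a},p_{\theta,b}$ for each $\theta$ in $\psi$. Each of the latter names its own atom, and their constraints are $\theta(\bar x,\bar y)$ and $\theta(\bar y,\bar x)$, respectively. Apply Lemma 2, allowing all actual events. Let $tr_i$ commute with Boolean connectives, and put
$$tr_i(\langle\theta\rangle\psi')=\hat K_i\big(p_{\theta,i}\wedge spent\wedge tr_j(\psi')\big).$$
By induction and property 1, $tr_i(\psi')$ holds at a spent world iff $\psi'$ holds at the pair of $i$. By property 2, the goal $spent\wedge tr_a(\psi)$ is reachable iff $\psi$ holds at $(1,2)$ in some word.

It remains to express tower tiling in this logic. We reserve position $1$ as a dummy, and let variables range over later positions. A property of $x<y$ is evaluated at $(x,y)$, a property of $x$ at $(1,x)$, and a sentence at $(1,2)$. One modality passes from the current positions to at most two positions related to them by a constraint, and may retain a position through an equality. Every quantification below has this form.

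**Levels.** Each letter has a level in $\{0,\dots,k+1\}$. Letters of level below $k$ carry a bit, and letters of level $k$ carry a tile. Positions of level $k+1$ are *rows*. For $x<y$, with $x$ of level $l$, say that $y$ is

- a *child* of $x$ if $y$ has level $l-1$ and all letters between them have level below $l$;
- a *later sibling* of $x$ if $y$ has level $l$ and all letters between them have level at most $l$;
- the *next sibling* of $x$ if $y$ has level $l$ and all letters between them have level below $l$.

These relations are constraints. The children of a position, if there are any, form a maximal set of mutual siblings. If $x<y$ have the same level, every child of $x$ precedes every child of $y$.

**Counters.** Let $zero(x)$ say that no child of $x$ has bit $1$, and let $full(x)$ say that no child has bit $0$. For $x<y$ of the same level $l\le k$, define $eq_l(x,y)$ and $succ_l(x,y)$ as follows. Put $eq_0=\top$ and $succ_0=\neg\top$.

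- $eq_{l+1}(x,y)$ says that all children $x'$ of $x$ and $y'$ of $y$ with $eq_l(x',y')$ carry the same bit.
- $succ_{l+1}(x,y)$ says that $\neg full(x)$ holds and that, for all such $x',y'$, their bits differ iff all earlier siblings of $x'$ have bit $1$.

Require that every position of positive level has a child. For each $l\le k$, require also that:

- a position of level $l$ without earlier siblings satisfies $zero$;
- a position of level $l$ without later siblings satisfies $full$;
- a position of level $l$ and its next sibling satisfy $succ_l$.

Give positions of level $0$ the value $0$. Give a position of level $1,\dots,k$ the number spelled by its children's bits, least significant bit first.

We claim that values at level $l\le k$ are below $tow(l)$, and that $zero$, $full$, $eq_l$ and $succ_l$ express value $0$, value $tow(l)-1$, equality and successor. This is clear for $l=0$. If it holds for $l$, the requirements force the children of any position of level $l+1$ to have the values $0,\dots,tow(l)-1$, in order. For $l<k$, the formula $eq_l$ therefore matches bits of equal significance, and the definitions of $eq_{l+1}$ and $succ_{l+1}$ are binary equality and increment. This proves the claim. In particular, each row has exactly $tow(k)$ children, numbered consecutively.

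**The tiling.** Finally, require that a row exists and that:

- next siblings of level $k$ carry horizontally compatible tiles;
- children $x',y'$ of consecutive rows with $eq_k(x',y')$ carry vertically compatible tiles;
- the first child of the first row and the last child of the last row carry the distinguished tiles.

The rows of any word satisfying all requirements form a tiling. Conversely, a tiling gives such a word: write its rows in order after one dummy letter, and follow each tile by the nested encoding of its column number. The formula has size polynomial in the instance, and the construction of Lemma 2 takes elementary time. ∎
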